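# Lower Bounds for the Inverse Center Location Problem on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how fast the inverse (vertex) center location problem can be solved on a tree with $n$ vertices. When weights may be reduced to zero, finding a minimum weight triangle in a graph with $m$ edges is reduced, by a Las Vegas reduction, to instances of total size $O(m\log m)$. Hence the problem needs $n^{4/3-o(1)}$ time under the triangle detection hypothesis. Under the Boolean matrix multiplication hypothesis, combinatorial algorithms need $n^{3/2-o(1)}$ time, and $n^{1+\theta-o(1)}$ time when there are at most $n^\theta$ distinct costs, $0<\theta\le 1/2$. A combinatorial algorithm attaining these last exponents is given. For equal costs, the complexity in the algebraic computation tree model is shown unconditionally to be $\Theta(n\log n)$, whether or not weights may vanish.

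**Key words** Center location, inverse optimization, lower bound, tree, triangle detection.

## 1 Introduction

A center of a network is a vertex whose largest distance to the other vertices is minimum. In the inverse problem the site of a facility is fixed, and the edge weights are to be changed as cheaply as possible so that this site becomes a center. The problem is strongly NP-hard on general networks [1]. On trees it is polynomially solvable, as Yang and Zhang [2] showed. We ask how far their running times can be improved.

The problem is as follows. Let $T=(V,E)$ be a tree with $n\ge2$ vertices and a given vertex $s$. Each edge has a weight $w(e)>0$, unit costs $c^+(e),c^-(e)>0$, and finite bounds $b^+(e)\ge 0$ and $0\le b^-(e)\le w(e)$. We seek weights $x$ such that

a) $s$ is a center under $x$, that is, $s$ minimizes $\operatorname{rad}_x(v)=\max_{u\in V}d_x(v,u)$ over $v\in V$, where $d_x$ is the distance under $x$;

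b) $x$ is *admissible*, that is, $w-b^-\le x\le w+b^+$;

c) the cost $\sum_e [c^+(e)(x(e)-w(e))^++c^-(e)(w(e)-x(e))^+]$ is minimum.

Here $z^+=\max\{z,0\}$. We write OPT for the minimum, with $\mathrm{OPT}=\infty$ if the problem is infeasible, and $q$ for the number of distinct unit costs. The notation $\tilde O$ hides polylogarithmic factors.

Yang and Zhang obtained $O(n^2\log n)$ time when $b^-<w$, so that all weights stay positive. In their concluding remarks they stated the larger bound $O(n^3\log n)$ for weights that may vanish. For equal costs they stated the bounds $O(n)$ and $O(n^2)$, respectively. Alizadeh, Burkard and Pferschy [3] gave an $O(n\log n)$ algorithm for the case where weights may only increase. Alizadeh and Burkard [4] improved the two general bounds to $O(n^2)$ and $O(n^2r_v)$, where the parameter $r_v$ can be of order $n$. For equal costs they obtained $O(n\log n)$ and $O(r_vn\log n)$, correcting the linear time claim [5]. These are the best published bounds known to us, and we know of no published superlinear lower bound.

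We show that vanishing weights make the problem harder by a polynomial factor, under either of the following hypotheses.

**(T)** For no $\varepsilon>0$ can a randomized algorithm detect a triangle in a graph with $m$ edges in $O(m^{4/3-\varepsilon})$ time.

**(B)** For no $\varepsilon>0$ can a combinatorial algorithm detect a triangle in a graph with $N$ vertices in $O(N^{3-\varepsilon})$ time.

See [6] for their use in lower bounds. The algorithm of Alon, Yuster and Zwick [7] would only reach the exponent $4/3$ even with optimal matrix multiplication. Hypothesis (B) is equivalent to the Boolean matrix multiplication hypothesis [8]; see [9] for a recent subpolynomial saving. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication. Our reductions do not depend on its meaning. The APSP hypothesis was recently refuted [10] and is not used here. To our knowledge, (T) and (B) remain open.

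With positive weights the problem is solvable in $\tilde O(n)$ time (Remark 1). With vanishing weights we prove that the exponent is at least $4/3$ under (T), and exactly $3/2$ for combinatorial algorithms under (B). The lower bounds hold even when all costs are within a factor $1+1/n$ of each other, although exactly equal costs permit $O(n\log n)$ time.

Section 2 expresses the optimum by convex functions of one variable. Section 3 gives the reduction from triangles, which is our main result. Section 4 presents an $\tilde O(n\min\{q,\sqrt n\})$ time algorithm. Section 5 settles the equal cost case in the algebraic model, and Section 6 contains concluding remarks.

## 2 Formulation by Convex Cost Functions

The formulation below builds on the height balancing idea of [2, 4]. We prove it in the form that we need.

Root $T$ at $s$. Let $T_v$ be the subtree rooted at $v$, let $h_x(v)$ be its height under $x$, and let $P(u,v)$ be the path between $u$ and $v$. Fix a longest path $s=v_0,v_1,\dots,v_p$ from $s$ under $w$, and call it the *spine*. Put $e_i=[v_{i-1},v_i]$ and $h_i=h_w(v_i)$.

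For $l\in V$, let $v_{a(l)}$ be the last spine vertex on $P(s,l)$. Thus $l\notin T_{v_i}$ if and only if $a(l)<i$. Put
$$H_x(i)=\max\{d_x(s,l)\mid a(l)<i\}.$$
For $1\le i\le p$, call $(i,x)$ a *relaxed solution* if $x$ is admissible and
$$x(e_1)=\dots=x(e_{i-1})=0,\qquad h_x(v_i)\le H_x(i).$$

**Assertion 1** *OPT is the minimum cost of a relaxed solution. If $(i,x)$ attains this minimum, then $s$ is a center under $x$.*

*Proof* Suppose $s$ is a center under an admissible $x$. If $x$ vanishes on the spine, then $(p,x)$ is a relaxed solution, since $v_p$ is a leaf. Otherwise let $e_i$ be the first spine edge with $x(e_i)>0$. Then
$$\max\{h_x(v_i),\,x(e_i)+H_x(i)\}=\operatorname{rad}_x(v_i)\ge\operatorname{rad}_x(s)\ge x(e_i)+h_x(v_i).$$
This forces $H_x(i)\ge h_x(v_i)$, so $(i,x)$ is a relaxed solution.

Conversely, let $(i,x)$ be a cheapest relaxed solution. We claim that
$$H_x(i)\le x(e_i)+h_x(v_i).\tag{1}$$
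Suppose not. Then $h_x(v_i)<H_x(i)$. Hence $x=w$ outside $e_1,\dots,e_{i-1}$, for otherwise one weight could be moved slightly towards $w$. As the spine is a longest path, $x(e_i)+h_x(v_i)=h_x(v_{i-1})$. A vertex attaining $H_x(i)$ therefore lies outside $T_{v_{i-1}}$, and in particular $i\ge2$. Restoring the weight of $e_{i-1}$ now gives a cheaper relaxed solution with index $i-1$, a contradiction.

By (1), $\operatorname{rad}_x(s)=x(e_i)+h_x(v_i)$. Every vertex outside $T_{v_i}$ is at least this far from a deepest vertex of $T_{v_i}$. Every vertex inside $T_{v_i}$ has radius at least $x(e_i)+H_x(i)\ge\operatorname{rad}_x(s)$. So $s$ is a center. ∎

Let $r\le p$ be the largest index such that $b^-(e_j)=w(e_j)$ for all $j<r$. Put $Z_i=\sum_{j<i}c^-(e_j)w(e_j)$. Let $f_v(R)$ be the least cost of making the height of $T_v$ at most $R$, with value $\infty$ if this is impossible. Write $f_i=f_{v_i}$.

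The *path function* of a path gives the least cost of making its length at least $R$. It is zero up to the original length. It continues with one linear piece of width $b^+(e)$ and slope $c^+(e)$ for each edge, in order of increasing slope, and is infinite afterwards. Let $g_l$ be the path function of $P(v_{a(l)},l)$. Let $\delta_l$ and $D_l$ be the original and the largest admissible length of this path.

If $a(l)<i$, the edge sets $\{e_1,\dots,e_{i-1}\}$, $T_{v_i}$ and $P(v_{a(l)},l)$ are disjoint. Assertion 1 therefore gives
$$\mathrm{OPT}=\min\{Z_i+f_i(R)+g_l(R)\mid 1\le i\le r,\ a(l)<i,\ R\ge0\}.\tag{2}$$
Moreover, the modifications belonging to a minimizing triple $(i,l,R)$ form an optimal solution.

## 3 Reduction from Triangle Problems

Let $G$ be a tripartite graph with nonempty parts $A$, $B=\{1,\dots,|B|\}$ and $C=\{1,\dots,|C|\}$. Suppose that it has $m$ edges, at least one of them between $A$ and $B$, and edge weights $\mu(\cdot,\cdot)\in\{1,\dots,M\}$. We use the letters $k\in A$, $j\in B$ and $t\in C$.

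A coloring $\chi:C\to\{1,\dots,\kappa\}$ is *separating* if no vertex of $B$ has two neighbors in $C$ of the same color. Given such a coloring, we construct a tree in which

- the index $i$ in (2) selects an edge $jt$;
- the vertex $l$ selects an edge $kj'$;
- the cost is large unless $j'=j$, and in that case the value of $g_l$ reveals the weight of $kt$.

The tree is small because all leaves belonging to $k$ share one path, which stores all edges between $k$ and $C$.

Put
$$\Delta=3M,\quad W=\Delta|C|,\quad \Lambda=4W(\kappa+1),\quad L=(|B|+1)\Lambda,\quad \sigma=4\Lambda^2.$$
Let $K\ge2\sigma L$ be an integer and let $\rho=K+\sigma$. Give $t\in C$ the *position*
$$\pi_t=4W\chi(t)+\Delta t.$$
The positions and the numbers $0,\Lambda$ differ pairwise by at least $\Delta$. Positions of different colors differ by more than $3W$, and $\pi_t+2W<\Lambda$.

Every edge of the tree has $c^-=\rho$ and $b^-=w$. The remaining data are as follows.

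*The spine.* We subdivide the interval $[0,L]$, with $s$ at $L$ and a leaf at $0$. For each edge $jt$ of $G$ put
$$R_{jt}=j\Lambda+\pi_t,\qquad X_{jt}=\sigma R_{jt}-2\Lambda^2j-\pi_t^2+\mu(j,t).$$
Then $0<X_{jt}\le\sigma L+M<\rho$. Make the interval
$$[R_{jt},\ R_{jt}+2W-X_{jt}/\rho]$$
a single edge, called the *marked edge* of $jt$. It lies in $(j\Lambda,(j+1)\Lambda)$. Since $\chi$ is separating, the marked edges are disjoint. Cut the rest of $[0,L]$ at the multiples of $W$ into *filler edges*, each of weight at most $W$. All spine edges have $c^+=K$ and $b^+=1$.

*The handles.* For each $k\in A$ with a neighbor in $B$, attach to $s$ a path called the *handle* of $k$. To define it, sort the numbers $0$, $\Lambda$ and the positions of the neighbors of $k$ in $C$. Label $0$ and $\Lambda$ by $0$, and label $\pi_t$ by $\mu(k,t)$. For each two consecutive numbers $y<y'$, with labels $\gamma,\gamma'$, the handle has three edges of weight $1$ whose pairs $(c^+,b^+)$ are
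$$(K+y+y'-1,\ \gamma),\qquad (K+y+y',\ y'-y-\gamma-\gamma'),\qquad (K+y+y'+1,\ \gamma').\tag{3}$$
Edges with $b^+=0$ are omitted. The middle bound is at least $\Delta-2M>0$. In the order listed, the costs increase along the whole handle, and they lie strictly between $K$ and $\rho$. The handle has at most $3|C|+3<\Lambda-1$ edges.

*The leaves.* For each edge $kj$ of $G$, attach a leaf $l=l_{kj}$ to the far end of the handle of $k$. Choose the weight of its edge so that
$$\delta_l=\Lambda-\frac{2\Lambda^2j+\mu(k,j)}{K}\in(\Lambda-1,\Lambda).\tag{4}$$
This edge has $c^+=K$ and $b^+=j\Lambda-\delta_l>0$.

Finally, attach $|C|$ further leaves to $s$ with $w=b^+=1$ and $c^+=K$. They serve only to ensure $n\ge|C|$.

The tree has $O(\kappa|B|+|C|+m)$ vertices and can be built in nearly linear time. Since $L\ge2\Lambda$, the spine is indeed the longest path from $s$.

**Assertion 2** *For $l=l_{kj}$ we have $D_l=(j+1)\Lambda$ and*
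$$g_l(R)=K(R-\delta_l)+\Phi_k(R-j\Lambda),\qquad \delta_l\le R\le D_l,$$
*where $\Phi_k\ge0$ depends only on $k$. If $kt$ is an edge of $G$, then $\Phi_k(\pi_t)=\pi_t^2+\mu(k,t)$. Otherwise $\Phi_k(\pi_t)\ge\pi_t^2+\Delta^2$.*

*Proof* The leaf edge is the cheapest edge on the path. It is used first and brings the length to $j\Lambda$. The handle edges follow in the order listed, and their bounds sum to $\Lambda$. So the formula holds, where $\Phi_k$ is zero on $(-\infty,0]$ and has the slopes $c^+-K$ from (3) on $[0,\Lambda]$.

On $[y,y']$ the function $\Phi_k$ increases by
$$(y+y')(y'-y)-\gamma+\gamma'=(y'^2+\gamma')-(y^2+\gamma).$$
Hence $\Phi_k(y)=y^2+\gamma$ at every labeled number.

The chord through $(y,y^2)$ and $(y',y'^2)$ has slope $y+y'$. By (3), the excess of $\Phi_k$ over this chord falls from $\gamma$ to $0$, stays at $0$, and then rises to $\gamma'$. Thus
$$\Phi_k(u)\ge u^2+(u-y)(y'-u),\qquad y\le u\le y'.$$
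At an unlabeled position $u=\pi_t$, both factors of the last product are at least $\Delta$. ∎

**Assertion 3** *Let $Q_0=\rho(L-2W)-K\Lambda$. If $G$ has a triangle, then $\mathrm{OPT}-Q_0$ is the minimum weight of a triangle. Otherwise $\mathrm{OPT}-Q_0>3M$.*

*Proof* We evaluate (2), where now $r=p$. Only the leaves $l=l_{kj'}$ need be considered, since the function $g_l$ of any other vertex is pointwise at least that of one of these leaves. We have
$$Z_i=\rho(L-w(e_i)-h_i),\qquad f_i(R)=\rho(h_i-R)^+\quad(R\ge0).$$
The finite slopes of $g_l$ lie in $[0,\rho)$. So for given $i$ and $l$, a best choice is $R=\min\{h_i,(j'+1)\Lambda\}$, with value
$$Q=\rho(L-w(e_i)-R)+g_l(R).$$

Suppose that $e_i$ is a filler edge. From $w(e_i)\le W$, $g_l(R)\ge K(R-\Lambda)$ and $R\le L$ we get
$$Q-Q_0\ge\rho W-\sigma L\ge\sigma L>3M.$$

Now let $e_i$ be the marked edge of $jt$. Then $h_i=R_{jt}$, $\rho w(e_i)=2\rho W-X_{jt}$ and $R\ge\Lambda>\delta_l$. Assertion 2 and (4) give
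$$Q-Q_0=\sigma(R_{jt}-R)+2\Lambda^2(j'-j)+\Phi_k(R-j'\Lambda)-\pi_t^2+\mu(j,t)+\mu(k,j').\tag{5}$$
There are three cases.

Case 1. $j'>j$. Then (5) is at least $2\Lambda^2-\pi_t^2\ge\Lambda^2>3M$.

Case 2. $j'<j$. Then $R=(j'+1)\Lambda$ and $R_{jt}-R=(j-j'-1)\Lambda+\pi_t\ge j-j'$. So (5) is at least $(\sigma-2\Lambda^2)(j-j')-\Lambda^2\ge\Lambda^2>3M$.

Case 3. $j'=j$. Then $R=R_{jt}$, and (5) equals
$$\Phi_k(\pi_t)-\pi_t^2+\mu(j,t)+\mu(k,j).$$
If $kt$ is an edge, this is the weight of the triangle $kjt$. Otherwise it exceeds $\Delta^2>3M$.

Every triangle occurs in Case 3 and has weight at most $3M$. The assertion follows. ∎

Multiplying all weights and bounds by $K\rho$ makes them integers and multiplies OPT by $K\rho$. Our upper bound on $n$ does not depend on $K$, so we may also require $K\ge\sigma n$. All costs lie in $[K,\rho]$, and then $\rho/K\le1+1/n$.

Call an instance *restricted* if all its data are positive integers, $b^-=w$, all costs $c^-$ are equal, and any two unit costs are within a factor $1+1/n$. We have built a restricted instance. Its spine has at least $L/(2W)\ge\kappa|B|$ edges, and $n\ge|C|$. So $K$ can be chosen to make all its numbers polynomial in $n$ and $M$.

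It remains to find separating colorings with few colors. Let $G_0$ be any simple graph with $m$ edges, no isolated vertices, and weights in $\{1,\dots,M\}$. For each power of two $\kappa\le2m$, let $B_\kappa$ be the set of vertices whose degree lies in $(\kappa/2,\kappa]$. Then $\sum_\kappa\kappa|B_\kappa|\le4m$. Put $\tau=\lceil\log_2m\rceil+4$.

Fix $\kappa$ with $B_\kappa\neq\emptyset$, and color the vertices of $G_0$ independently and uniformly with $\kappa$ colors. The probability that some vertex of $B_\kappa$ has $\tau$ neighbors of one color is at most
$$|B_\kappa|\,\kappa\binom{\kappa}{\tau}\kappa^{-\tau}\le\frac{4m}{\tau!}\le\frac12.$$
This event is checked in $O(m)$ time, and we repeat the coloring until it does not occur.

Let $A$ and $C$ be copies of the vertex set of $G_0$, joined according to the edges of $G_0$. Let $B$ contain $\tau$ copies of each $j\in B_\kappa$. Join every copy of $j$ to all neighbors of $j$ in $A$. Distribute the neighbors of $j$ in $C$ among the copies so that no copy receives a color twice. All edges inherit their weights.

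The coloring of $C$ is now separating. Every triangle of the new graph comes from a triangle of $G_0$ of the same weight, and every triangle of $G_0$ meeting $B_\kappa$ is represented. The resulting tree has $O(m+\tau\kappa|B_\kappa|)$ vertices. Summing over $\kappa$ and applying Assertion 3, we obtain our main theorem.

**Theorem 1** *Given a graph with $m$ edges and weights in $\{1,\dots,M\}$, one can construct in $\tilde O(m)$ expected time $O(\log m)$ restricted instances of the inverse center location problem, with $O(m\log m)$ vertices in total. Their optimal values determine whether the graph has a triangle and, if so, the minimum weight of a triangle. The numbers in each instance are polynomial in its size and $M$.*

In particular, an $O(n^\alpha)$ time algorithm with $\alpha\ge1$ detects triangles in $\tilde O(m^\alpha)$ expected time.

For dense graphs no randomization is needed, and we can control the number of costs. Fix $0<\theta\le1/2$ and a graph with $N$ vertices, where $N$ is large. Form the complete tripartite graph on three copies of its vertex set, with weight $1$ for adjacent pairs and weight $2$ for all other pairs. The original graph has a triangle if and only if the new one has a triangle of weight $3$.

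Split the third part into $O(N^{1-2\theta})$ groups of size at most $\kappa=\lfloor N^{2\theta}/4\rfloor$. Apply the construction with each group as $C$ and with an injective coloring. Each tree has $N^2\le n=O(N^2)$ vertices. All its handles use the same positions, so
$$q\le3(\kappa+1)+2\le n^\theta.$$
An $O(n^{1+\theta-\varepsilon})$ time algorithm for these instances therefore detects a triangle in time
$$\tilde O\big(N^{1-2\theta}(N^2+N^{2+2\theta-2\varepsilon})\big)=\tilde O\big(N^{3-2\min\{\theta,\varepsilon\}}\big).$$
This proves the following bounds.

**Theorem 2** *Let $\varepsilon>0$. For the inverse center location problem on a tree with weights allowed to vanish, even on restricted instances with polynomially bounded data:*

i) *under (T), no algorithm runs in $O(n^{4/3-\varepsilon})$ time;*

ii) *under (B), for each fixed $0<\theta\le1/2$, no combinatorial algorithm solves the instances with $q\le n^\theta$ in $O(n^{1+\theta-\varepsilon})$ time. In particular, none solves the problem in $O(n^{3/2-\varepsilon})$ time.*

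## 4 Matching Combinatorial Algorithm

We now show that the exponents in Theorem 2 ii) are attained. Running times count arithmetic operations and comparisons.

For a leaf $v$, the function $f_v$ is zero on $[0,\infty)$ and infinite elsewhere. For an edge $e=[u,v]$ with child $v$, define
$$f_e(R)=\min_{0\le z\le b^-(e)}\{c^-(e)z+f_v(R-w(e)+z)\}.\tag{6}$$
Then $f_u$ is the sum of the functions $f_e$ over the edges to the children of $u$. By induction, $f_v$ is convex, nonincreasing and piecewise linear, with $O(|T_v|)$ breakpoints. It is finite on a closed half-line and zero from $h_w(v)$ on.

**Assertion 4** *In $O(n\log^2n)$ time one can store all functions $f_v$ so that a value, a one-sided slope, or a breakpoint of given rank is found in $O(\log n)$ time.*

*Proof* We use a representation in the spirit of Booth and Tarjan [11]. Traversed leftwards from $(h_w(v),0)$, the graph of the absolute slope of $f_v$ is a rising staircase. Store its starting point, and store the lengths of its maximal horizontal and vertical steps in a balanced search tree. Each node records the number, total width, total height and area of the steps below it. This supports the queries, as well as insertion of a step and truncation, in $O(\log n)$ time.

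To obtain $f_e$ from $f_v$, shift the starting point by $w(e)$ and insert a horizontal step of width $b^-(e)$ at height $c^-(e)$. If the staircase does not reach that height, first append a vertical step.

To add two functions, extend them at height zero to a common starting point and truncate them to their common domain. Then insert the vertical steps of the function representing fewer edges into the other staircase, at their abscissae. Each edge is on the smaller side $O(\log n)$ times, so there are $O(n\log n)$ operations in total. Path copying [12] preserves all earlier versions. ∎

**Assertion 5** *Let $g$ be a path function and put $F_i(y)=\min_R\{f_i(R)+g(R-y)\}$. If $i<i'$ and $y\le y'$, then*
$$F_i(y')+F_{i'}(y)\le F_i(y)+F_{i'}(y').\tag{7}$$

*Proof* We first show that for $R\le R'$,
$$f_i(R')+f_{i'}(R)\le f_i(R)+f_{i'}(R').\tag{8}$$
We may assume $f_i(R)<\infty$. Then all terms are finite, and it suffices to treat $i'=i+1$. Let $e=e_{i+1}$, let $z$ attain (6) at $R$, and put $u=w(e)-z\ge0$. By convexity,
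$$f_e(R)-f_e(R')\ge f_{i+1}(R-u)-f_{i+1}(R'-u)\ge f_{i+1}(R)-f_{i+1}(R').$$
The other summands of $f_i$ are nonincreasing, so (8) follows.

Now suppose that the right side of (7) is finite, and write it as
$$f_i(R)+g(R-y)+f_{i'}(R')+g(R'-y').$$
If $R\le R'$, use $R'$ for $F_i(y')$ and $R$ for $F_{i'}(y)$, and apply (8). If $R>R'$, use $R$ for $F_i(y')$ and $R'$ for $F_{i'}(y)$. In this case convexity gives
$$g(R-y')+g(R'-y)\le g(R-y)+g(R'-y'),$$
and (7) follows again. ∎

A *batch* consists of an interval $J\subseteq\{1,\dots,r\}$, a path function $g$ tabulated in a sorted array, and a set $\mathcal S$ of segments. A segment is a nondecreasing linear function on a compact interval of positive length. The *value* of the batch is
$$\min\{Z_i+F_i(y)+\varphi(y)\mid i\in J,\ \varphi\in\mathcal S,\ y\in\operatorname{dom}\varphi\}.$$

**Assertion 6** *After the preprocessing of Assertion 4, the value of a batch and a minimizer can be found in $\tilde O(|J|+|\mathcal S|)$ time.*

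*Proof* The lower envelope of $S$ segments can be computed in $O(S\log S)$ time [13]. Replace $\mathcal S$ by the closed pieces $\varphi_1,\varphi_2,\dots$ of its lower envelope, ordered from left to right. This does not change the value. Put
$$\Gamma[i,\nu]=Z_i+\min_y\{F_i(y)+\varphi_\nu(y)\}.$$

The function $R\mapsto\min_y\{g(R-y)+\varphi_\nu(y)\}$ arises from $g$ by a translation and the insertion of one piece in slope order. It can therefore be accessed through the array of $g$. The entry $\Gamma[i,\nu]$ is $Z_i$ plus the minimum of the sum of this convex function and $f_i$. Binary search over the breakpoints of each function finds it in $O(\log^2n)$ time.

By (7), for $i<i'$ and $\nu<\nu'$ we have
$$\Gamma[i,\nu']+\Gamma[i',\nu]\le\Gamma[i,\nu]+\Gamma[i',\nu'].\tag{9}$$
Since $F_i$ is nonincreasing, a row whose last entry is infinite is infinite throughout. Discard such rows.

In the other rows, the column of the leftmost minimum is nonincreasing in $i$. Indeed, if rows $i<i'$ had leftmost minima in columns $\nu<\nu'$, then (9) would give $\Gamma[i',\nu]\le\Gamma[i',\nu']$, a contradiction. We can thus use the standard search in a monotone matrix [14]: scan the middle row and recurse on the two remaining submatrices. This finds all row minima with $\tilde O(|J|+|\mathcal S|)$ evaluations. ∎

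We now cover (2) by batches. Let $\beta=\lceil\sqrt n\rceil$, and call the number of edges of $P(v_{a(l)},l)$ the *depth* of $l$. While a vertex of depth greater than $\beta$ remains, choose one of maximum depth and let $u$ be its $\beta$-th ancestor. Remove $u$ and its remaining descendants as a *cluster*. There are at most $n/\beta$ clusters. The root $u$ of a cluster is not on the spine, and every vertex of the cluster is within $\beta$ edges of $u$.

For $l$ in this cluster, let $g_{u,l}$ be the path function of $P(u,l)$. Then $a(l)=a(u)$ and
$$g_l(R)=\min_{y\ge-1}\{g_u(R-y)+g_{u,l}(y)\}.$$
The lower limit $-1$ merely ensures that the first piece has positive length. The cluster is therefore handled by one batch, with $J=\{a(u)+1,\dots,r\}$ and $g=g_u$, whose segments are the finite pieces of all $g_{u,l}$ on $[-1,\infty)$. Each vertex contributes at most $\beta+1$ segments, and $g_u$ is tabulated in $O(n\log n)$ time. All clusters together take $\tilde O(n^2/\beta+n\beta)$ time.

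For each remaining vertex $l$, the function $g_l$ has at most $\beta+1$ finite pieces on $[-1,\infty)$. Split $\{a(l)+1,\dots,r\}$ into $O(\log n)$ dyadic intervals and assign these pieces to each of them. Each dyadic interval gives a batch in which $g$ is the function of the empty path, so that $F_i=f_i$. These batches have $O(n\log n)$ indices and $O(n\beta\log n)$ segments in total.

If $q<\sqrt n$, we form no clusters. After merging equal slopes, every $g_l$ has at most $q+1$ finite pieces, and it is obtained from the function of the parent in $O(q)$ time. The dyadic batches then take $\tilde O(nq)$ time.

Finally, given a minimizing triple $(i,l,R)$, we set $e_1,\dots,e_{i-1}$ to zero and lengthen the path to $l$ greedily. The reductions in $T_{v_i}$ are recovered from the top down, by solving (6) with one binary search for each edge. Hence we have the following theorem.

**Theorem 3** *The inverse center location problem on a tree with $q$ distinct unit costs, with weights allowed to vanish, can be solved by a deterministic combinatorial algorithm in $\tilde O(n\min\{q,\sqrt n\})$ time.*

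**Remark 1** If $b^-<w$ on all edges, then $r=1$. Traverse the tree depth first, keeping the edges of the current path in a balanced search tree ordered by $c^+$, with subtree sums of $b^+$ and $c^+b^+$. At each vertex $l$ with $a(l)=0$, binary search minimizes $f_1+g_l$ in $O(\log^2n)$ time. So this case takes $O(n\log^2 n)$ time, and vanishing weights are essential in Theorem 2.

## 5 Equal Modification Cost Case

In this section $c^+\equiv c^-\equiv1$. We first improve the bound $O(r_vn\log n)$ of [5] to $O(n\log n)$, and then prove a matching lower bound.

Since $f_v$ is convex, $f_v(R)\ge h_w(v)-R$ and $f_v(h_w(v))=0$, all its slopes to the left of $h_w(v)$ are at most $-1$. So in (6) it is optimal to shorten the top edge first, as observed in [2]. This gives
$$f_e(R)=\min\{b^-(e),(w(e)+h_w(v)-R)^+\}+f_v(R-w(e)+b^-(e)).\tag{10}$$
When the minimum in (10) is less than $b^-(e)$, no reduction below $e$ is needed, and the last term is indeed zero.

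Unfolding (10) expresses $f_v$, on its domain, as a sum of one function with at most two breakpoints for each edge of $T_v$. Thus any single $f_v$ can be tabulated by sorting in $O(n\log n)$ time.

**Assertion 7** *With equal costs, the problem can be solved in $O(n\log n)$ time, even if weights may vanish.*

*Proof* Here $g_l(R)=(R-\delta_l)^+$ for $R\le D_l$. By the bound on the slopes of $f_i$, a best $R$ for a pair $(i,l)$ in (2) is $\min\{h_i,D_l\}$. Tabulate $f_s$ and $f_r$, and evaluate all pairs with $i=r$ directly. Assume from now on that $i<r$.

For each $l\ne v_p$, find by binary search the least index $i_l>a(l)$ with $h_{i_l}\le D_l$. A pair with $i\ge i_l$ has value $Z_i+(h_i-\delta_l)^+$. For each $i$ we only need the largest $\delta_l$ with $i_l\le i$, which is a prefix maximum.

The remaining pairs satisfy $a(l)<i<\min\{i_l,r\}$. They have $D_l<h_i$ and value
$$Z_i+f_i(D_l)+D_l-\delta_l.\tag{11}$$
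For $j\le i$ and $R\le h_i$, equation (10) gives $f_{e_j}(R)=w(e_j)+f_j(R)$. Hence
$$f_s(R)\ge Z_i+w(e_i)+f_i(R).$$
Equality holds if $R\ge\delta_{l'}$ for all $l'$ with $a(l')<i$, because then the branches leaving the spine above $v_i$ contribute nothing. So (11) is at most
$$f_s(D_l)+D_l-\delta_l-w(e_i).\tag{12}$$

If $(i,l)$ is optimal and has finite value, then (11) and (12) are equal. For otherwise some $l'$ with $a(l')<i$ has $\delta_{l'}>D_l$. As $D_l<h_i$, the triple $(i,l',\delta_{l'})$ would be strictly cheaper.

We may therefore replace (11) by (12). For each $l$, minimizing (12) is a range maximum query on the numbers $w(e_i)$, which takes $O(\log n)$ time. The optimal weights are then recovered by (10) in linear time. ∎

**Assertion 8** *Every algebraic computation tree solving the equal cost problem has depth $\Omega(n\log n)$, even if $0<b^-<w$, $b^+>0$, and every vertex is within two edges of $s$.*

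*Proof* Let $m\ge2$, $\xi\in(0,m)^m$ and $H=3m^2$. Join $s$ to a vertex $v$ by an edge of weight $1$. Attach to $v$ leaves by edges of weights $H,H-1,\dots,H-m+1$, each with $b^-=m$. Attach to $s$ leaves $l_1,\dots,l_m$, where the edge of $l_j$ has
$$b^+=m^2-\tfrac12\xi_j(\xi_j+1)>0,\qquad w=H-\xi_j-b^+>m^2.$$
All other bounds are $1/2$. The tree has $n=2m+2$ vertices and is computed from $\xi$ in $O(m)$ operations.

Here $r=1$, $v_1=v$ and $D_{l_j}=H-\xi_j<h_1$. The choice $l=s$ in (2) has infinite value. The choice $l=l_j$ has value
$$\sum_{i=0}^{m-1}(\xi_j-i)^++m^2-\tfrac12\xi_j(\xi_j+1)=m^2+\tfrac12(\xi_j-\lfloor\xi_j\rfloor)(\lfloor\xi_j\rfloor+1-\xi_j).$$
Therefore $\mathrm{OPT}>m^2$ if and only if no $\xi_j$ is an integer. The set of such $\xi$ has $m^m$ connected components.

By Ben-Or's theorem [15], an algebraic computation tree deciding a subset of $\mathbb R^m$ with $N$ components has depth $\Omega(\log N)-O(m)$. Since OPT is computed from optimal weights in linear time, the assertion follows. ∎

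Combining the two assertions, we get the following theorem.

**Theorem 4** *In the algebraic computation tree model, the inverse center location problem on a tree with equal costs has complexity $\Theta(n\log n)$, both when weights must stay positive and when they may vanish.*

Thus the linear bound stated in [2, Theorem 4] cannot be attained on real data by any algorithm using arithmetic operations and comparisons. The corrected bound of [5] for positive weights is optimal in this model.

## 6 Concluding Remarks

Under (B), Theorems 2 and 3 determine the exponent of combinatorial algorithms when weights may vanish. With at most $n^\theta$ distinct costs, it is $1+\min\{\theta,1/2\}$.

For unrestricted algorithms a gap remains between the exponent $4/3$, under (T), and the exponent $3/2$. We do not claim that $3/2$ is optimal for them. Minimum weight triangles can now be found in truly subcubic time by algebraic methods [10], and it would be interesting to know whether those methods extend to (2). By Theorem 1, an $O(n^\alpha)$ time algorithm for the inverse center problem would compute the minimum triangle weight, for polynomially bounded integer weights, in $\tilde O(m^\alpha)$ expected time.

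## References

[1] M. Cai, X. Yang, and J. Zhang, The complexity analysis of the inverse center location problem, *Journal of Global Optimization*, 1999, **15**: 213–218.

[2] X. Yang and J. Zhang, Inverse center location problem on a tree, *Journal of Systems Science and Complexity*, 2008, **21**: 651–664.

[3] B. Alizadeh, R. E. Burkard, and U. Pferschy, Inverse 1-center location problems with edge length augmentation on trees, *Computing*, 2009, **86**: 331–343.

[4] B. Alizadeh and R. E. Burkard, Combinatorial algorithms for inverse absolute and vertex 1-center location problems on trees, *Networks*, 2011, **58**: 190–200.

[5] B. Alizadeh and R. E. Burkard, Uniform-cost inverse absolute and vertex center location problems with edge length variations on trees, *Discrete Applied Mathematics*, 2011, **159**: 706–716.

[6] A. Abboud and V. Vassilevska Williams, Popular conjectures imply strong lower bounds for dynamic problems, *Proceedings of FOCS*, 2014: 434–443.

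[7] N. Alon, R. Yuster, and U. Zwick, Finding and counting given length cycles, *Algorithmica*, 1997, **17**: 209–223.

[8] V. Vassilevska Williams and R. Williams, Subcubic equivalences between path, matrix, and triangle problems, *Journal of the ACM*, 2018, **65**(5): Article 27.

[9] P. Cui, Y. Liu, and D. P. Woodruff, Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time, arXiv:2611.06717, 2026.

[10] J. Alman and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

[11] H. Booth and R. E. Tarjan, Finding the minimum-cost maximum flow in a series-parallel network, *Journal of Algorithms*, 1993, **15**: 416–446.

[12] J. R. Driscoll, N. Sarnak, D. D. Sleator, and R. E. Tarjan, Making data structures persistent, *Journal of Computer and System Sciences*, 1989, **38**: 86–124.

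[13] J. Hershberger, Finding the upper envelope of $n$ line segments in $O(n\log n)$ time, *Information Processing Letters*, 1989, **33**: 169–174.

[14] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber, Geometric applications of a matrix-searching algorithm, *Algorithmica*, 1987, **2**: 195–208.

[15] M. Ben-Or, Lower bounds for algebraic computation trees, *Proceedings of STOC*, 1983: 80–86.
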